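\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\vol}{vol}
\newcommand{\method}{\texttt{ReScreen}}

\title{Resolvent Screening for Stochastic Bilevel Variational Inequality Problems: The Optimal Rate in Every Dimension}
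\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bilevel variational inequality (BVI) asks for a solution of one monotone variational inequality over the solution set of another. For stochastic, possibly discontinuous operators, Khalafi and Boob showed that $\Oc(\eps^{-4})$ samples bring the feasibility and optimality gaps below $\eps$. We improve this exponent in every dimension $n$, for the same problems and the same gaps, and we determine its exact value. It is $p_1=p_2=2$ and
\[
p_n=\frac{4+4c_n}{1+2c_n},\qquad c_n=\min_{k\in\{1,\dots,n-2\}}\Big(\frac1k+\frac{2}{n-1-k}\Big),\qquad n\ge3 .
\]
Thus $p_3=16/7$, $p_4=12/5$, $p_5=5/2$, and $p_n<4$ for all $n$. Our method, Resolvent Screening (\method), uses $\widetilde\Oc(\eps^{-p_n})$ samples of the inner operator and $\widetilde\Oc(\eps^{-2})$ samples of the outer operator, with constants that depend on $n$. Every algorithm needs $\Omega(\eps^{-p_n})$ samples, even when the inner operator is Lipschitz, the noise is Gaussian and the outer operator is a known constant.
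\end{abstract}

\section{Introduction}
Let $X\subset\R^n$ be compact and convex, and let $F,H:X\to\R^n$ be monotone operators, not necessarily continuous. The bilevel variational inequality problem is
\begin{equation}\label{eq:bvi}
\begin{aligned}
&\text{find } x^*\in X_F^* \text{ such that } \ip{H(x^*)}{x-x^*}\ge0\quad\forall x\in X_F^*,\\
&\text{where } X_F^*:=\{z\in X:\ \ip{F(z)}{y-z}\ge0\quad\forall y\in X\}.
\end{aligned}
\end{equation}
It includes equilibrium selection in monotone games and convex optimization with VI constraints. We consider the case in which the \emph{inner} operator $F$ and the \emph{outer} operator $H$ are observed only through noisy samples. A single stochastic monotone VI needs $\Theta(\eps^{-2})$ samples, while the best published bound that we know for \eqref{eq:bvi} is $\Oc(\eps^{-4})$ \cite{KB}. This paper determines how much of that loss is unavoidable.

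\medskip\noindent
\textbf{Related work: Variational inequalities.} Stochastic mirror-prox \cite{JNT} and stochastic operator extrapolation \cite{KLL} reduce the dual gap of a monotone VI to $\eps$ with $\Oc(\eps^{-2})$ samples. They do not control which solution is approximated.

\noindent
\textbf{Bilevel variational inequalities.} Kaushik and Yousefian \cite{KY} proved an $\Oc(\eps^{-4})$ bound for VI-constrained convex optimization, and Jalilzadeh, Yousefian and Ebrahimi \cite{JYE} treated a stochastic version. For deterministic Lipschitz operators, Samadi and Yousefian \cite{SY} obtained $\Oc(\eps^{-2})$. Extensions and last-iterate results appear in \cite{ACF,DMSS,BCCH}. Variance reduction gives better bounds for smooth finite sums under growth conditions on the inner problem \cite{DESSS,DSSS}. The work closest to ours is that of Khalafi and Boob \cite{KB}. Their Theorem~1 gives the rate $K^{-1/4}$ for both gaps after $K$ samples, for stochastic nonsmooth operators and without a growth condition.

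\noindent
\textbf{Regularization and cutting-plane methods.} The bilevel methods above follow a Tikhonov combination $F+\eta H$ with small $\eta$. We use cutting planes instead. We borrow the accuracy certificates of Nemirovski, Onn and Rothblum \cite{NOR} and the reduction of separation to optimization of Gr\"otschel, Lov\'asz and Schrijver \cite{GLS}. Our cuts come from Minty's resolvent \cite{Minty}. Resolvent cuts were used in an ellipsoid method for single-level inclusions by Soleymani, Farina and Jaillet \cite{SFJ}. With noise, the difficulty is that the standard resolvent cut at a point with gap $\eps$ may have depth only $\eps^2$. Estimating a cut that accurately takes $\eps^{-4}$ samples.

\medskip\noindent
\textbf{Contributions:} Put $p_1=p_2:=2$ and, for $n\ge3$,
\begin{equation}\label{eq:pn}
c_n:=\min\Big\{\frac1k+\frac2j:\ k,j\ge1\text{ integers},\ k+j=n-1\Big\},\qquad p_n:=2+\frac{2}{1+2c_n}.
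\end{equation}

\noindent\textbf{First}, we improve the rate $K^{-1/4}$ of \cite[Theorem 1]{KB} to $\widetilde\Oc(K^{-1/p_n})$ for both gaps, with no additional assumption on the problem (Theorem~\ref{thm:upper}).

\noindent\textbf{Second}, the method needs only $\widetilde\Oc(\eps^{-2})$ samples of $H$. For merely monotone problems, \cite{KB} obtains this order when $F$ is Lipschitz. We allow discontinuous $F$.

\noindent\textbf{Finally}, we prove a matching lower bound for all randomized algorithms in every dimension (Theorem~\ref{thm:lower}). It holds for Lipschitz $F$, so the smooth and nonsmooth stochastic problems have the same exponent.

These results concern the number of samples. Our constants depend on $n$, and those of \cite{KB} do not. Since $p_n\to4$, the lower bound shows that no single exponent below $4$ is valid in all dimensions. Table~\ref{tab} compares the bounds.

\begin{table}[h]
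\centering\small
\caption{Number of operator evaluations for monotone BVIs in $\R^n$.}\label{tab}
\begin{tabular}{|l|c|c|c|c|c|}
\hline
 & Stochastic & Nonsmooth $F$ & $F$ & $H$ & Dimension-free\\
\hline
IR-EG \cite{SY} & no & no & $\Oc(\eps^{-2})$ & $\Oc(\eps^{-2})$ & yes\\
\texttt{R-OpEx} \cite{KB} & yes & yes & $\Oc(\eps^{-4})$ & $\Oc(\eps^{-4})$ & yes\\
\texttt{R-OpEx}, mini-batch \cite{KB} & yes & no & $\Oc(\eps^{-4})$ & $\Oc(\eps^{-2})$ & yes\\
\method{} (Theorem \ref{thm:upper}) & yes & yes & $\widetilde\Oc(\eps^{-p_n})$ & $\widetilde\Oc(\eps^{-2})$ & no\\
Lower bound (Theorem \ref{thm:lower}) & yes & no & $\Omega(\eps^{-p_n})$ & -- & no\\
\hline
\end{tabular}
\end{table}

\paragraph{Outline:} Section~\ref{sec:prelim} fixes the model, and Section~\ref{sec:method} describes the method. Section~\ref{sec:analysis} states the upper and lower bounds, and Section~\ref{sec:concl} concludes. The proofs are in the appendix.

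\section{Notation and preliminaries}\label{sec:prelim}
We write $\nm\cdot$ for the Euclidean norm, $\B$ for the closed unit ball, $\proj_X$ for the projection onto $X$, and $N_X$ for the normal cone. The orthogonal projection onto a subspace $V$ is $P_V$. From now on, constants in $\Oc(\cdot)$ depend only on $n$, and $\widetilde\Oc$ also hides logarithms. We assume that $X$ has diameter $D>0$, that $X_F^*\neq\emptyset$, and that $\nm{F(x)}\le C_F$ and $\nm{H(x)}\le C_H$ on $X$. The assumptions of \cite{KB} include these.

\paragraph{Convergence criteria.} We use the two gap functions of \cite{SY,KB}.
\begin{definition}
The \emph{feasibility gap} and the \emph{optimality gap} of a point $\bar x$ are
\[
\Gap(\bar x,F,X):=\sup_{x\in X}\ip{F(x)}{\bar x-x},\qquad
\Gap(\bar x,H,X_F^*):=\sup_{x\in X_F^*}\ip{H(x)}{\bar x-x}.
\]
\end{definition}
The first is nonnegative on $X$. The second can be negative outside $X_F^*$, but it is always at least $-C_H\dist(\bar x,X_F^*)$.

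\paragraph{Stochastic approximation of operators.} A sample of $F$ at $x\in X$ is a vector $\mathfrak F(x,\xi)$, computed from a fresh independent $\xi$, with
\[
\E[\mathfrak F(x,\xi)]=F(x),\qquad \E\nm{\mathfrak F(x,\xi)-F(x)}^2\le\sigma_F^2 .
\]
Samples $\mathfrak H(x,\xi)$ of $H$ are defined in the same way, with variance at most $\sigma_H^2$. An algorithm knows $X$ and the four bounds, and it sees only the returned vectors. Put $G_F:=(C_F^2+\sigma_F^2)^{1/2}$ and $G_H:=(C_H^2+\sigma_H^2)^{1/2}$. When describing and analyzing the method, we translate and rescale so that
\begin{equation}\label{eq:normal}
0\in X,\qquad D=G_F=G_H=1 .
\end{equation}
This divides the two gaps by $DG_F$ and $DG_H$, respectively.

\paragraph{The resolvent.} Define
\[
\Gamma:=\{(y,u)\in X\times\R^n:\ \ip{F(x)-u}{x-y}\ge0\ \ \forall x\in X\},\qquad S:=\{z:(z,0)\in\Gamma\}.
\]
The set $S$ consists of the weak solutions of the inner VI, and $X_F^*\subseteq S$ by monotonicity. Every $v\in\R^n$ splits uniquely as $v=y(v)+u(v)$ with $(y(v),u(v))\in\Gamma$ (Lemma~\ref{lem:res}). The affine function
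\begin{equation}\label{eq:ell}
\ell_v(x):=\ip{u(v)}{x-y(v)}=\nm{u(v)}^2+\ip{u(v)}{x-v}
\end{equation}
is nonpositive on $S$. We call $v^*$ a \emph{witness} if $\nm{u(v^*)}\le3$, and we put
\[
\Psi(x):=\sup\{\ell_{v^*}(x): v^*\text{ is a witness}\}.
\]
This function dominates both the feasibility gap and the distance to $X$. The vectors $u(v)$ and $H(x)$ can be estimated to accuracy $\eta$ from $\widetilde\Oc(\eta^{-2})$ samples. The word \emph{estimate} always refers to the procedure of Lemma~\ref{lem:est}.

\paragraph{Convex bodies and cuts.} Let $Q$ be a convex body, that is, a compact convex set with nonempty interior, in a space of dimension $m\le n+1$. By John's theorem \cite{John}, its inscribed ellipsoid of maximal volume $x_Q+E_Q$, where $E_Q=-E_Q$, satisfies
\[
x_Q+E_Q\subseteq Q\subseteq x_Q+mE_Q .
\]
We call $x_Q$ the \emph{center} of $Q$. Fix the target accuracy $\eps$.
\begin{definition}
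A \emph{cut} of $Q$ is an affine function $f$ that is positive somewhere on $x_Q+\frac12E_Q$. \emph{Applying} it replaces $Q$ by $Q\cap\{f\le0\}$. Suppose that $Q$ arose from an initial body $Q^0$ by applying cuts. Then $Q$ is \emph{live} if $\vol Q\ge\eps^{4m}\vol Q^0$. A cut $f$ \emph{preserves} $z\in Q^0$ if $f\le0$ on $z+\eps^4(Q^0-z)$.
\end{definition}

\section{The resolvent screening method}\label{sec:method}
Let $\kappa:=10^{-4}n^{-2}$ and $0<\eps\le\kappa^2$, and put
\begin{equation}\label{eq:params}
\Lambda:=\log\frac1\eps,\qquad M:=\eps^{2-p_n},\qquad \eta:=\frac{\kappa\eps}{120n},\qquad \delta:=\frac{\kappa^2\eps}{\sqrt M}.
\end{equation}
Then $1\le M\le\eps^{-2}$, and $\eps=M^{-1/2-c_n}$ for $n\ge3$. Up to logarithms, the budget $\eps^{-p_n}$ pays for $M$ coarse estimates of accuracy $\eta$, or for one fine estimate of accuracy $\delta$.

The core procedure, \textsc{Screen}, tries to cut a convex body $L\subseteq3\B$ or to show that $L$ contains no solution. If some witness is at least $\eps$ on $L$, then moving the argument of the resolvent a distance of order $t$ in a suitable direction produces cuts of depth of order $t\eps$. The direction is unknown, so \textsc{Screen} tests candidate directions on a few random cells of $L$. A direction that passes is examined with fine estimates and then used on all cells.

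\paragraph{Scales.} Inside \textsc{Screen} we move the origin to $x_L$. Let $E:=E_L$ have orthonormal axes $e_1,\dots,e_n$ and semi-axes $a_1\ge\dots\ge a_n$. Let $\nm\cdot_E$ be the norm with unit ball $E$, and let $\nm\cdot_*$ be its dual. Put
\begin{equation}\label{eq:scales}
t:=\max\Big\{\eps,\ \max_{1\le i\le n}\min\{a_i,M^{-1/2-1/i}\}\Big\},\qquad r:=\frac{t\sqrt M}{2},\qquad \gamma:=\frac{\kappa t\eps}{20},
\end{equation}
\[
U:=\operatorname{span}\{e_i:a_i\ge t\},\qquad V:=\operatorname{span}\{e_i:a_i\le t\}.
\]
An axis with $a_i=t$ belongs to both subspaces. Note that $\eps\le t\le M^{-1/2}\le 1$ and $r\le\frac12$.

\paragraph{Cells.} Along each axis with $a_i>t$, slice $L$ into closed slabs of width $ra_i/(8n)$. The resulting pieces with nonempty interior cover $L$. They are the initial \emph{cells}, and they will shrink as cuts are applied. The \emph{probe} of a live cell $Q$ is the point $(1-r)x_Q\in L$.

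\paragraph{Offsets and tests.} The set of \emph{offsets} $\Dc\subset U^\perp$ consists of $0$ and, for each integer power of two $\varrho\in[\sqrt\gamma/2,7\kappa t]$, a smallest $\sqrt\gamma$-net of the sphere of radius $\varrho$ in $U^\perp$, chosen inside that sphere. Each $d\in\Dc$ has a body $\Theta_d\subset\R\times U$, initially equal to
\[
\Theta^0:=[0,2\kappa t]\times\{b\in U:\nm b\le14\kappa t\}.
\]
For $d\in\Dc$ and $\theta=(s,b)\in\Theta^0$, define the mutually inverse maps
\[
v_{d,\theta}(x):=d+\frac{x+b}{1+s},\qquad x_{d,\theta}(v):=(1+s)(v-d)-b .
\]
To \emph{test} $x\in L$ with $(d,\theta)$, we set $v=v_{d,\theta}(x)$, compute an estimate $\hat u$ of $u(v)$ with accuracy $\eta$, and form
\[
\hat\ell(x'):=\nm{\hat u}^2+\ip{\hat u}{x'-v}.
\]
The \emph{score} of the test is $\hat\ell(x)$, and its \emph{exact score} is $\ell_v(x)$.

\begin{algorithm}[H]
\caption{\textsc{Screen}$(L)$, for a convex body $L\subseteq3\B$}\label{alg:screen}
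\begin{algorithmic}[1]
\Loop
\State \textbf{if} no cell is live, \textbf{return} \textsf{empty}
\State \textbf{if} no $\Theta_d$ is live, \textbf{return} \textsf{fail}
\State Pick a live $\Theta_d$ and let $\theta$ be its center. All tests below use $(d,\theta)$.
\State Draw $\lceil5\log_2(1/\eps)\rceil$ live cells independently and uniformly.\label{ln:draw}
\State Test their probes and the $2n$ \emph{axis points} $\pm a_ie_i/4$.
\If{one of these tests, with data $v,\hat\ell$, has score less than $6\gamma$}
\State Apply to $\Theta_d$ the cut $\theta'\mapsto7\gamma-\hat\ell(x_{d,\theta'}(v))$.\label{ln:theta}
\Else
\State For each axis point $x$, compute an estimate $\hat g$ of $u(v_{d,\theta}(x))$ with accuracy $\delta$.
\State \textbf{if} $\nm{\hat g}_*>28\delta$ for one of them, \textbf{return} the function $z\mapsto\ip{\hat g}{z-x}-7\delta$\label{ln:fine}
\For{each live cell $Q$}\Comment{a \emph{sweep}}
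\State Test its probe, obtaining $\hat u$.
\State If the score is at least $4\gamma$, apply to $Q$ the cut $z\mapsto\ip{\hat u}{P_V(z-x_Q)}+\gamma/2$.\label{ln:cell}
\EndFor
\EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

Three cutting-plane loops turn \textsc{Screen} into a separation procedure for $S$. They work in the original coordinates.

\medskip\noindent
\textsc{Exclude}$(L^0)$, for a convex body $L^0\subseteq3\B$. Start with $L=L^0$. While $L$ is live, call \textsc{Screen}$(L)$. If the answer is \textsf{empty} or \textsf{fail}, return that answer. Otherwise apply the returned cut to $L$. When $L$ is no longer live, return \textsf{empty}.

\medskip\noindent
\textsc{Find}$(L^0)$, for a convex body $L^0\subseteq2\B$. Start with $L=L^0$. While $L$ is live, cover it by at most $(40n+1)^n$ sets $L_i=w_i+\frac1{20}E_L$ with $w_i\in L$, and call \textsc{Exclude}$(L_i+\eps\B)$ for each $i$. If some cut of $L$ is nonpositive on all the $L_i$ whose answer was \textsf{fail}, apply it. If there is no such cut, return $x_L$. When $L$ is no longer live, return \textsf{empty}.

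\medskip\noindent
\textsc{Separate}$(x)$, for $x\in2\B$. Start with $W=\B$. While $W$ is live, let $h$ be its center and call \textsc{Find} on $\{w\in2\B:\ip h{w-x}\ge-\eps\}$. If the answer is \textsf{empty}, return $h$. If the answer is a point $w$, apply to $W$ the cut $h'\mapsto\ip{h'}{w-x}+2\eps$. When $W$ is no longer live, return \textsf{accept}.

\medskip
The outer operator is sampled only in the following loop.

\begin{algorithm}[H]
\caption{\textbf{Re}solvent \textbf{Screen}ing (\method)}\label{alg:main}
\begin{algorithmic}[1]
\State $Q\gets2\B$, \ $Y\gets2\B$, \ $I\gets\emptyset$.
\For{$i=1,2,\dots$, as long as $Q$ is live}
\State Let $x_i$ be the center of $Q$, and call \textsc{Separate}$(x_i)$.
\If{the answer is a vector $h$}
\State Apply to $Q$ the cut $z\mapsto\ip h{z-x_i}+\eps/2$, and set $Y\gets Y\cap\{z:\ip h{z-x_i}\le-\eps\}$.
\Else
\State Put $x_i'=\proj_X(x_i)$ and compute an estimate $\hat H_i$ of $H(x_i')$ with accuracy $\eps$.
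\State Apply to $Q$ the cut $z\mapsto\ip{\hat H_i}{z-x_i}+\eps$, and add $i$ to $I$.
\EndIf
\EndFor
\State Choose a probability vector $(\pi_i)_{i\in I}$ that minimizes $\max_{z\in Y}\sum_{i\in I}\pi_i\ip{\hat H_i}{x_i-z}$.
\State \textbf{return} $\bar x=\sum_{i\in I}\pi_ix_i'$.
\end{algorithmic}
\end{algorithm}

As a safeguard, the method returns $0\in X$ if it is about to exceed the sample bounds of Theorem~\ref{thm:upper}, or if $I$ or $Y$ is empty at the end.

\section{Convergence analysis of the ReScreen method}\label{sec:analysis}
We first treat the general problem, and then show that smoothness of the inner operator does not improve the exponent. The analysis starts from an inequality that transfers a cut at $v^*$ to points near the segment from $x$ to $v^*$. It is in the spirit of the transportation formula for enlargements of monotone operators \cite{BSS}. The error is quadratic, which is why a net of mesh $\sqrt\gamma$ suffices for cuts of depth $\gamma$.

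\begin{lemma}\label{lem:transfer}
For all $x,v,v^*\in\R^n$ and $0<\lambda\le\frac12$,
\begin{equation}\label{eq:transfer}
\ell_v(x)\ \ge\ \lambda\,\ell_{v^*}(x)-\tfrac12\nm{v-(1-\lambda)x-\lambda v^*}^2 .
\end{equation}
\end{lemma}

\subsection{General nonsmooth and stochastic BVI}
Call a body $L$ \emph{deep} if there is a witness $v^*$ with $\ell_{v^*}\ge\eps$ on $L+(L-L)$. Every body contained in a deep body is deep. Call a run of the method \emph{regular} if the following two conditions hold.
\begin{itemize}
\item Every estimate has its prescribed accuracy.
\item Whenever the probes of all the cells drawn in line~\ref{ln:draw} of Algorithm~\ref{alg:screen} have exact score at least $5\gamma$, so do the probes of at least half of the live cells.
\end{itemize}

\begin{proposition}\label{prop:screen}
In a regular run, each call \textsc{Screen}$(L)$ has the following properties.
\begin{enumerate}
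\item[(i)] It ends after $\Oc(M\Lambda^3)$ estimates, which use $\Oc(M\eps^{-2}\Lambda^4)$ samples.
\item[(ii)] If it returns \textsf{empty}, then $S\cap L=\emptyset$. If it returns a function $f$, then $f$ is a cut of $L$ and $f\le-\delta$ on $S\cap L$.
\item[(iii)] If $L$ is deep, it does not return \textsf{fail}.
\end{enumerate}
\end{proposition}

This leads to the main result.

\begin{theorem}\label{thm:upper}
For every $n$ there are constants $A_n,\eps_n>0$, depending only on $n$, with the following property. Let $F$ and $H$ be monotone and satisfy the assumptions of Section~\ref{sec:prelim}, and let $0<\eps\le\eps_n$. Then \method{} uses at most
\[
A_n\,\eps^{-p_n}\log^8(1/\eps)\ \text{ samples of }F\qquad\text{and}\qquad A_n\,\eps^{-2}\log^2(1/\eps)\ \text{ samples of }H,
\]
and it returns $\bar x\in X$ with
\begin{equation}\label{eq:main}
\E[\Gap(\bar x,F,X)]\le40\,DG_F\,\eps,\qquad \E[\Gap(\bar x,H,X_F^*)]\le40\,DG_H\,\eps .
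\end{equation}
With probability at least $1-\eps$, both bounds also hold without the expectations.
\end{theorem}

\begin{remark}
With a budget of $K$ samples, both normalized gaps are $\Oc\big((\log^8K/K)^{1/p_n}\big)$. The exponent exceeds the $1/4$ of \cite[Theorem 1]{KB} for every $n$:
\[
\begin{array}{c|ccccccc}
n&1&2&3&4&5&6&7\\\hline
1/p_n&1/2&1/2&7/16&5/12&2/5&5/13&3/8
\end{array}
\]
As $n\to\infty$, we have $nc_n\to3+2\sqrt2$, and hence $n(4-p_n)\to12+8\sqrt2$.
\end{remark}

\begin{remark}
Formula \eqref{eq:pn} comes from balancing three costs. Suppose that $L$ has $k$ long axes, and put $j=n-1-k$. Visiting all cells costs about $r^{-k}\eps^{-2}$ samples, trying all offsets costs about $(t/\eps)^{j/2}\eps^{-2}$, and a fine estimate costs $\delta^{-2}$. A cut of depth $t\eps$ is valid across a cell when $r\delta\lesssim t\eps$. Setting the three costs equal to $M\eps^{-2}$ gives $\eps^{-1}\approx M^{1/2+1/k+2/j}$. The worst $k$ determines $c_n$.
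\end{remark}

\subsection{Smooth inner VI}
The exponent in Theorem~\ref{thm:upper} cannot be improved, even if $F$ is Lipschitz.

\begin{theorem}\label{thm:lower}
For every $n$ there are constants $b_n,K_n>0$ with the following property. Let $X=2\B\subset\R^n$, $H\equiv(1,0,\dots,0)$ and $K\ge K_n$. Consider any adaptive randomized algorithm that takes at most $K$ samples $\mathfrak F(x,\xi)=F(x)+\xi$, where $\xi\sim\mathcal N(0,I/n)$, and returns $\bar x\in X$. Then there is a monotone $11$-Lipschitz operator $F$, with $\nm F\le44$ on $X$, such that
\[
\max\big\{\E[\Gap(\bar x,F,X)],\ \E[\Gap(\bar x,H,X_F^*)]\big\}\ \ge\ b_nK^{-1/p_n}.
\]
\end{theorem}

Hence, in each dimension $n$, the sample complexity of \eqref{eq:bvi} is $\eps^{-p_n}$ up to logarithmic factors, for both the smooth and the nonsmooth class.

\begin{remark}
The first version of \cite{KB} also states rates faster than $K^{-1/2}$ for strongly monotone $H$ and stochastic $F$. The two-point example at the start of Section~\ref{app:lower} does not involve $H$, and it shows that such a rate cannot hold uniformly for the feasibility gap. For this reason those rates are not in Table~\ref{tab}.
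\end{remark}

\section{Conclusion and discussion}\label{sec:concl}
The optimal rate for stochastic monotone BVIs in $\R^n$ is $K^{-1/p_n}$, up to logarithms. On the line and in the plane, selecting a solution has the same exponent as finding one. From dimension three on it is strictly harder, but the exponent $4$ is reached only in the limit. The method is a theoretical one: our bound on $A_n$ grows faster than exponentially in $n$, and we have not accounted for the cost of the geometric computations. We leave open whether the exponent $p_n$ can be attained with polynomial dependence on $n$, and which logarithmic factors are necessary.

\appendix
\section{Appendix}
\subsection{Analysis of Lemma \ref{lem:transfer}}
We first collect the basic facts about $\Gamma$. We use Minty's theorem \cite{Minty}: if $A$ is a maximal monotone operator on $\R^n$, then $\mathrm{Id}+A$ is surjective.

\begin{lemma}\label{lem:res}
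Assume \eqref{eq:normal}.
\begin{enumerate}
\item[(a)] The set $\Gamma$ is monotone, and it contains $(y,F(y)+\nu)$ for all $y\in X$ and $\nu\in N_X(y)$.
\item[(b)] Each $v\in\R^n$ equals $y+u$ for exactly one $(y,u)\in\Gamma$. The map $u(\cdot)$ is monotone, and $\ell_v\le0$ on $S$.
\item[(c)] The function $\Psi$ is convex and $3$-Lipschitz, and $\Psi(x)\ge\max\{\Gap(x,F,X),\dist(x,X)\}$ for all $x\in\R^n$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $(y,u),(y',u')\in\Gamma$. Adding their defining inequalities at $x=(y+y')/2$ gives $\ip{u-u'}{y-y'}\ge0$. The inclusion follows from the monotonicity of $F$.

(b) Extend $F+N_X$ to a maximal monotone operator, and let $(y,u)$ be in its graph. With $x=\proj_X(y)$, we have $\ip{F(x)+\mu(y-x)-u}{x-y}\ge0$ for all $\mu\ge0$. Hence $y=x\in X$, and so $(y,u)\in\Gamma$. Minty's theorem now gives existence. By (a), any two pairs in $\Gamma$ satisfy
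\[
\ip{u-u'}{(y+u)-(y'+u')}\ge\nm{u-u'}^2 .
\]
This gives uniqueness and the monotonicity of $u(\cdot)$. Comparing $(y(v),u(v))$ with $(z,0)$ gives $\ell_v(z)\le0$ for $z\in S$.

(c) The function $\Psi$ is a finite-valued supremum of $3$-Lipschitz affine functions. The pairs $(y,F(y))$ show that it dominates the gap. In particular $\Psi\ge0$ on $X$. For $x\notin X$, take $y=\proj_X(x)$ and $u=F(y)+2(x-y)/\nm{x-y}$. Then $\nm u\le3$ and $\ip u{x-y}\ge\nm{x-y}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:transfer}]
Write $u=u(v)$, $u^*=u(v^*)$, $q=y(v)-x$ and $q^*=y(v^*)-x$. Then
\[
\ell:=\ell_v(x)=-\ip uq,\qquad \ell^*:=\ell_{v^*}(x)=-\ip{u^*}{q^*}.
\]
Put $J=-\ip u{q^*}-\ip{u^*}q$. The inequality $\ip{u-u^*}{q-q^*}\ge0$ reads $J\ge\ell+\ell^*$. The vector $e=v-(1-\lambda)x-\lambda v^*$ is the sum of $u-\lambda u^*$ and $q-\lambda q^*$. Therefore
\[
\tfrac14\nm e^2\ge\ip{u-\lambda u^*}{q-\lambda q^*}=-\ell+\lambda J-\lambda^2\ell^*\ge(1-\lambda)(\lambda\ell^*-\ell).
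\]
Dividing by $1-\lambda\ge\frac12$ proves \eqref{eq:transfer}.
\end{proof}

\subsection{Convergence analysis for the general BVI}
Throughout this section we assume \eqref{eq:normal}.

\subsubsection{Auxiliary lemmas}
The first lemma is standard. It combines stochastic approximation with the confidence amplification of Nemirovski and Yudin \cite{NY}.

\begin{lemma}\label{lem:est}
Let $\nm v\le4$ and $0<\tau\le1$. From $\Oc(\tau^{-2}\Lambda)$ samples of $F$ one can compute $\hat u$ with $\nm{\hat u}\le5$ such that $\nm{\hat u-u(v)}\le\tau$ with probability at least $1-\eps^5$. For $x\in X$, the vector $H(x)$ can be estimated with the same accuracy, confidence and number of samples.
\end{lemma}
\begin{proof}
Put $y_1=0$ and $y_{i+1}=\proj_X\big(y_i-\frac1{i+1}(\mathfrak F(y_i,\xi_i)+y_i-v)\big)$. The definition of $\Gamma$ gives
\[
\ip{F(y)+y-v}{y-y(v)}\ge\nm{y-y(v)}^2\qquad\forall y\in X .
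\]
The step direction has second moment at most $36$. Hence $\Delta_i=\E\nm{y_i-y(v)}^2$ satisfies
\[
\Delta_{i+1}\le\Big(1-\frac2{i+1}\Big)\Delta_i+\frac{36}{(i+1)^2},
\]
and $\Delta_i\le36/i$ by induction. After $\Oc(\tau^{-2})$ steps, the iterate is within $\tau/3$ of $y(v)$ with probability at least $3/4$.

Repeat this independently $\Oc(\Lambda)$ times. Choose an output $\hat y$ that is within $2\tau/3$ of more than half of the outputs, or any output if there is none. By Hoeffding's inequality, with probability at least $1-\eps^5$, more than half of the outputs are within $\tau/3$ of $y(v)$. In that case $\nm{\hat y-y(v)}\le\tau$. Return $\hat u=v-\hat y$. For $H(x)$, use sample means in place of the iterates.
\end{proof}

\begin{lemma}\label{lem:cuts}
There is $T=\Oc(\Lambda)$ such that no body is live after $T$ cuts. If all the applied cuts preserve $z\in Q^0$, then the body contains $z$ and is live. A cut $f$ preserves $z$ if $f(z)\le-\eps^3$ and $\max_{Q^0}f-\min_{Q^0}f\le1/\eps$.
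\end{lemma}
\begin{proof}
Let $f(w)>0$ with $w\in x_Q+\frac12E_Q$. The cut removes at least half of $w+\frac12E_Q\subseteq Q$, which is at least the fraction $\frac12(2m)^{-m}$ of the volume of $Q$. This proves the first claim. The second holds because $z+\eps^4(Q^0-z)$ is a subset of $Q^0$ of volume $\eps^{4m}\vol Q^0$. On this subset $f\le f(z)+\eps^4/\eps$, which gives the third.
\end{proof}

In a regular run, every cut other than those chosen in \textsc{Find} varies by at most $30\le1/\eps$ over its initial body. This follows from $\nm{\hat u},\nm{\hat g}\le5$, $\nm{\hat H_i}\le2$ and the diameters of the bodies, together with \eqref{eq:near} below for the bodies $\Theta_d$. Also $\gamma,\delta,\eps/2\ge\eps^3$, because $\eps\le\kappa^2$. So each of these cuts preserves any point of its initial body at which it is at most $-\min\{\gamma,\delta,\eps/2\}$. We use this without further mention.

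The exponent $p_n$ enters the proof through the next lemma.

\begin{lemma}\label{lem:count}
In \textsc{Screen} there are $\Oc(M)$ cells and $\Oc(M\Lambda)$ offsets.
\end{lemma}
\begin{proof}
Let $k'$ be the number of axes with $a_i>t$. Since $L\subseteq nE$, there are $\Oc(r^{-k'})$ cells. If $k'\ge1$, then $a_{k'}>t\ge\min\{a_{k'},M^{-1/2-1/k'}\}$. Hence $t\ge M^{-1/2-1/k'}$, so $r\ge\frac12M^{-1/k'}$. This proves the first bound.

Let $m=\dim U^\perp$. There are $\Oc(\Lambda)$ radii $\varrho$, and each satisfies $\varrho/\sqrt\gamma\le\sqrt{t/\eps}$. So $|\Dc|=1$ if $m=0$, and otherwise
\[
|\Dc|=\Oc\big(\Lambda\,(t/\eps)^{(m-1)/2}\big).
\]
We may therefore assume that $m\ge2$ and $t>\eps$. Then $t=\min\{a_k,M^{-1/2-1/k}\}$ for some $k\ge1$. Since $a_k\ge t$, we have $m\le n-k$. Thus $j:=n-1-k\ge m-1\ge1$, and in particular $n\ge3$. By \eqref{eq:pn},
\[
t/\eps\le M^{-1/2-1/k}M^{1/2+c_n}\le M^{2/j}\le M^{2/(m-1)} .\qedhere
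\]
\end{proof}

\subsubsection{Analysis of Proposition \ref{prop:screen}}
\begin{proof}
We use the coordinates centered at $x_L$. In them, $L\subseteq nE$, the diameter of $L$ is at most $6$, $a_1\le3$, and every witness has norm at most $7$.

\emph{Step 1: accuracy of the tests.} Consider a test of $x\in L$ with $d$ and $\theta=(s,b)$, and put $v=v_{d,\theta}(x)$. The semi-axes in $U$ are at least $t$, so $\nm b_E\le14\kappa$. Hence $\nm{v-d}\le7$ and $\nm{v-d}_E\le n+1$. For any $\theta'=(s',b')\in\Theta^0$, the point $x'=x_{d,\theta'}(v)$ satisfies
\begin{equation}\label{eq:near}
\begin{aligned}
\nm{x'-v}&=\nm{s'(v-d)-b'-d}\le35\kappa t\le t,\\
\nm{x'-x}_E&=\nm{(s'-s)(v-d)-(b'-b)}_E\le2\kappa(n+1)+28\kappa\le1 .
\end{aligned}
\end{equation}
The choice $\theta'=\theta$ gives $\nm{x-v}\le1$. So $v\in4\B$ in the original coordinates, and Lemma~\ref{lem:est} applies.

Suppose that one of the numbers $\ell_v(x')$ and $\hat\ell(x')$ is at most $2t^2$. By \eqref{eq:ell} and \eqref{eq:near}, the corresponding vector $u(v)$ or $\hat u$ has norm at most $2t$. The other vector has norm at most $2t+\eta\le3t$. Hence
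\[
|\hat\ell(x')-\ell_v(x')|=|\ip{\hat u-u(v)}{\hat u+u(v)+x'-v}|\le6t\eta\le\gamma .
\]
Since $9\gamma\le2t^2$, it follows that for every $a\le9\gamma$,
\begin{equation}\label{eq:score}
\text{if one of }\ell_v(x'),\ \hat\ell(x')\text{ is at least }a,\text{ then the other is at least }a-\gamma .
\end{equation}

\emph{Step 2: proof of (i).} The functions in lines~\ref{ln:theta} and~\ref{ln:cell} are affine and positive at the centers of their bodies, so they are cuts. Hence line~\ref{ln:theta} is executed at most $T|\Dc|=\Oc(M\Lambda^2)$ times. Each of these iterations makes $\Oc(\Lambda)$ tests.

Before a sweep, all the drawn probes have score at least $6\gamma$, and so exact score at least $5\gamma$. By regularity, at least half of the live cells have probes with exact score at least $5\gamma$. By \eqref{eq:score}, all of those cells are cut during the sweep.

Suppose that $N$ cells are live at some moment. They can receive at most $NT$ further cuts in total. As long as more than $N/2$ of them are live, every sweep applies at least $N/4$ cuts. So the number of live cells halves within $4T+1$ sweeps, and there are $\Oc(\Lambda^2)$ sweeps.

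Altogether there are $\Oc(M\Lambda^3)$ estimates with accuracy $\eta$ and $\Oc(\Lambda^2)$ estimates with accuracy $\delta$. Lemma~\ref{lem:est} and \eqref{eq:params} give (i).

\emph{Step 3: the returned cut.} Fix an iteration that reaches line~\ref{ln:fine}, and put $g(x):=u(v_{d,\theta}(x))$. The map $g$ is monotone, because $u(\cdot)$ is monotone and $v_{d,\theta}$ is a positive scaling followed by a translation. If a test of $x$ has score at least $4\gamma$, then \eqref{eq:score} and Lemma~\ref{lem:res}(b) give
\begin{equation}\label{eq:pass}
\ip{g(x)}{z-x}=\ell_v(z)-\ell_v(x)\le-3\gamma\qquad\forall z\in S .
\end{equation}
This holds at every axis point. So the function $f$ returned in line~\ref{ln:fine} satisfies $f\le6\delta-7\delta=-\delta$ on $S\cap L$. It is a cut of $L$, since its maximum over $\frac12E$ is at least $\frac14\nm{\hat g}_*-7\delta>0$.

\emph{Step 4: the cuts of the cells.} Suppose that line~\ref{ln:fine} does not return. Then $\nm{g(x^\circ)}_*\le28\delta+a_1\delta\le31\delta$ at every axis point $x^\circ$. Let $\nm w_E\le1/(8\sqrt n)$, and choose an axis point with $\ip{g(w)}{x^\circ}\ge\nm{g(w)}_*/(4\sqrt n)$. By monotonicity,
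\[
\frac{\nm{g(w)}_*}{8\sqrt n}\le\ip{g(w)}{x^\circ-w}\le\ip{g(x^\circ)}{x^\circ-w}\le31\delta\cdot\frac38\le12\delta .
\]
Therefore
\begin{equation}\label{eq:flat}
\nm{g(w)}_*\le96\sqrt n\,\delta\qquad\text{whenever }\nm w_E\le\frac1{8\sqrt n}.
\end{equation}

Now let $Q$ be a cell that is cut in line~\ref{ln:cell}, let $x=(1-r)x_Q$ be its probe, and let $z\in S\cap Q$. Put $w=-P_{V^\perp}(z-x_Q)/r$. The slab widths give $\nm w_E\le1/(8\sqrt n)$. We have
\[
z-x=P_V(z-x_Q)-r(w-x_Q),\qquad (1-r)w-x=(1-r)(w-x_Q).
\]
By the second identity, the monotonicity of $g$ and \eqref{eq:flat},
\[
r\ip{g(x)}{w-x_Q}\le r\ip{g((1-r)w)}{w-x_Q}\le96\sqrt n\,(n+1)\,r\delta\le\gamma .
\]
The last step uses $r\delta=10\kappa\gamma$. The first identity and \eqref{eq:pass} now give
\[
\ip{g(x)}{P_V(z-x_Q)}\le-2\gamma .
\]
The semi-axes in $V$ are at most $t$, so $\nm{P_V(z-x_Q)}\le2nt$. Replacing $g(x)$ by $\hat u$ therefore changes the left side by at most $2nt\eta=\gamma/3$. Thus the cut in line~\ref{ln:cell} is at most $-\gamma$ at $z$, and it preserves $z$.

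By induction and Lemma~\ref{lem:cuts}, a cell that initially contains a point of $S$ stays live. Together with Step~3, this proves (ii).

\emph{Step 5: proof of (iii).} Let $v^*$ be a witness with $\ell_{v^*}\ge\eps$ on $L+(L-L)\supseteq L+E$, and put $v^*_\perp=P_{U^\perp}v^*$. There are $\lambda\in[\kappa t/2,\kappa t]$ and $d\in\Dc$ with
\[
\nm{d-\lambda v^*_\perp}\le\sqrt\gamma .
\]
Indeed, if $\kappa t\nm{v^*_\perp}\le\sqrt\gamma$, take $\lambda=\kappa t$ and $d=0$. Otherwise choose $\lambda$ in this interval so that $\lambda\nm{v^*_\perp}$ is a power of two. That power lies in $[\sqrt\gamma/2,7\kappa t]$, so the corresponding net contains a suitable $d$.

Put $\theta^*=\frac{\lambda}{1-\lambda}(1,P_Uv^*)$, which lies in $\Theta^0$. Consider any test that uses this $d$, with data $v,\hat\ell$, and let $x'=x_{d,\theta^*}(v)$. Then $x'\in L+E$ by \eqref{eq:near}, and
\[
v-(1-\lambda)x'-\lambda v^*=d-\lambda v^*_\perp .
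\]
Lemma~\ref{lem:transfer} gives $\ell_v(x')\ge\lambda\eps-\gamma/2\ge9\gamma$. By \eqref{eq:score}, $\hat\ell(x')\ge8\gamma$. So every cut applied to $\Theta_d$ is at most $-\gamma$ at $\theta^*$, and it preserves $\theta^*$. Hence $\Theta_d$ stays live, and the answer is not \textsf{fail}.
\end{proof}

\subsubsection{Analysis of Theorem \ref{thm:upper}}
\begin{lemma}\label{lem:loops}
The following hold in a regular run.
\begin{enumerate}
\item[(a)] \textsc{Exclude}$(L^0)$ returns \textsf{fail} if $L^0$ meets $S$, and it returns \textsf{empty} if $L^0$ is deep.
\item[(b)] If \textsc{Find}$(L^0)$ returns \textsf{empty}, then $S\cap L^0=\emptyset$. Otherwise it returns $w\in L^0$ with $\Psi(w)\le10\eps$.
\item[(c)] If \textsc{Separate}$(x)$ returns $h$, then $\nm h\le1$ and $\ip h{z-x}<-\eps$ for all $z\in S$. If it returns \textsf{accept}, then $\Psi(x)\le19\eps$.
\end{enumerate}
\end{lemma}
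\begin{proof}
(a) Let $z\in S\cap L^0$. By Proposition~\ref{prop:screen}(ii) and induction, every cut preserves $z$, and \textsc{Screen} never answers \textsf{empty}. So $L$ stays live, and the loop must end with \textsf{fail}. If $L^0$ is deep, then so is every later $L$, and Proposition~\ref{prop:screen}(iii) rules out \textsf{fail}.

(b) The bodies $L_i+\eps\B$ lie in $3\B$, so the calls are admissible. Let $z\in S\cap L^0$ and $Z=z+\eps^4(L^0-z)\subseteq z+\eps\B$. Suppose that $Z\subseteq L$. Each point of $Z$ lies in some $L_i$, and then $z\in L_i+\eps\B$. By (a), the answer for that $i$ is \textsf{fail}. So the next cut preserves $z$. By induction $L$ stays live, and \textsc{Find} does not return \textsf{empty}.

It remains to show that a suitable cut exists whenever $\Psi(x_L)>10\eps$. Take a witness with $\ell_{v^*}(x_L)>10\eps$. Put $u^*=u(v^*)\ne0$ and $\mu=\max_{e\in E_L}\ip{u^*}e>0$. Then
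\[
f(x)=\ip{u^*}{x-x_L}-\mu/4
\]
is a cut of $L$. Suppose that $f$ is positive somewhere on $L_i$. Then $\ip{u^*}{w_i-x_L}>\mu/5$. For $L'=L_i+\eps\B$ we have $L'+(L'-L')=w_i+\frac3{20}E_L+3\eps\B$, and on this set
\[
\ell_{v^*}\ge10\eps+\frac\mu5-\frac{3\mu}{20}-9\eps\ge\eps .
\]
So $L'$ is deep, and its answer is \textsf{empty}. Thus $f\le0$ on every $L_i$ whose answer is \textsf{fail}.

(c) The first claim follows from (b) and $S\subseteq\B$. The functions applied to $W$ are cuts, since they are at least $\eps$ at the center. Suppose that the answer is \textsf{accept}, and let $C$ be the convex hull of the points $w$ returned by \textsc{Find}. If $\dist(x,C)\ge3\eps$, there is a unit vector $h^*$ with $\ip{h^*}{w-x}\le-3\eps$ for all these points. Every cut would preserve $h^*$, and $W$ would still be live. Hence $\dist(x,C)<3\eps$, and Lemma~\ref{lem:res}(c) gives $\Psi(x)\le10\eps+9\eps$.
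\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
\emph{Number of samples.} Consider a regular run. Algorithm~\ref{alg:main}, \textsc{Separate}, \textsc{Find} and \textsc{Exclude} each make at most $T$ iterations per call, and each iteration makes $\Oc(1)$ calls to the next procedure. So \textsc{Screen} is called $\Oc(\Lambda^4)$ times. By Proposition~\ref{prop:screen}(i), the run makes $\Oc(M\Lambda^7)$ estimates and uses
\[
\Oc(M\eps^{-2}\Lambda^8)=\Oc(\eps^{-p_n}\Lambda^8)
\]
samples of $F$. It estimates $H$ at most $T$ times, which takes $\Oc(\eps^{-2}\Lambda^2)$ samples. Choose $A_n$ larger than the implied constants. The safeguard then enforces the sample bounds on every run, and it never interrupts a regular one.

\emph{Probability of a regular run.} Given the past, each estimate violates regularity with probability at most $\eps^5$. The same holds for each execution of line~\ref{ln:draw} of Algorithm~\ref{alg:screen}, since $2^{-\lceil5\log_2(1/\eps)\rceil}\le\eps^5$. The counts above are valid up to the first violation. By the union bound and $M\le\eps^{-2}$, a violation occurs with probability $\Oc(\eps^3\Lambda^7)$. This is at most $\eps$ if $\eps_n\le\kappa^2$ is small enough.

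\emph{The certificate.} Consider a regular run again. By Lemma~\ref{lem:loops}(c), $S\subseteq Y$, so $Y\ne\emptyset$. Let $z$ belong to the final set $Y$. Every cut of $Q$ with $i\notin I$ is at most $-\eps/2$ at $z$, so it preserves $z$. Since $Q$ is not live at the end, some cut with $i\in I$ does not preserve $z$. Its value at $z$ then exceeds $-\eps$, which means that $\ip{\hat H_i}{x_i-z}<2\eps$. In particular $I\ne\emptyset$. By the minimax theorem, the chosen weights satisfy
\begin{equation}\label{eq:cert}
\max_{z\in Y}\sum_{i\in I}\pi_i\ip{\hat H_i}{x_i-z}=\max_{z\in Y}\min_{i\in I}\ip{\hat H_i}{x_i-z}\le2\eps .
\end{equation}

\emph{The gaps.} For $i\in I$ we have $\Psi(x_i)\le19\eps$. By Lemma~\ref{lem:res}(c), both $\nm{x_i-x_i'}$ and $\Gap(x_i,F,X)$ are at most $19\eps$. The feasibility gap is convex and $1$-Lipschitz, so $\Gap(\bar x,F,X)\le38\eps$. For $z\in X_F^*\subseteq Y$, the monotonicity of $H$ and $\nm{x_i-z}\le3$ give
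\[
\ip{H(z)}{x_i'-z}\le\ip{H(x_i')}{x_i'-z}\le\ip{H(x_i')}{x_i-z}+19\eps\le\ip{\hat H_i}{x_i-z}+22\eps .
\]
Averaging with the weights $\pi_i$ and using \eqref{eq:cert}, we get $\Gap(\bar x,H,X_F^*)\le24\eps$.

On any other run, $\bar x\in X$ and both gaps are at most $1$. So both expectations are at most $39\eps$. Undoing \eqref{eq:normal} gives \eqref{eq:main}.
\end{proof}

\subsection{Lower bound for the smooth inner VI}\label{app:lower}
We use the usual change-of-measure method; see \cite[Chapter 2]{Tsy}, and \cite{ACFS} for averaging over hidden alternatives under adaptive sampling. We may assume that the algorithm makes exactly $K$ queries $x^1,\dots,x^K$. Let $\Pb_F$ be the law of the queries, the answers and the output under $F$. The chain rule and Pinsker's inequality give
\begin{equation}\label{eq:kl}
\mathrm{KL}(\Pb_F\Vert\Pb_{F'})=\frac n2\,\E_F\sum_{i=1}^K\nm{F(x^i)-F'(x^i)}^2,\qquad \mathrm{TV}\le\sqrt{\mathrm{KL}/2}.
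\end{equation}
All the operators below are continuous and monotone, so \eqref{eq:bvi} has a solution for each of them.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
\emph{A two-point example.} Let $\rho=1/(2\sqrt{nK})$ and $F_\pm\equiv\pm(\rho,0,\dots,0)$. Then $\Gap(\bar x,F_\pm,X)=\rho(2\pm\bar x_1)$. By \eqref{eq:kl}, the two laws are within $\frac12$ in total variation. Hence
\[
\Pb_{F_+}(\bar x_1\ge0)+\Pb_{F_-}(\bar x_1<0)\ge\tfrac12,
\]
and one of the expected gaps is at least $\rho/2$. This proves the theorem for $n\le2$.

\medskip
Now let $n\ge3$, and let $k,j$ attain the minimum in \eqref{eq:pn}. Write $x=(s,w,\zeta)\in\R\times\R^j\times\R^k$. For a large $M$, to be chosen in Step~3, we define new parameters
\[
\alpha=M^{-2/j},\quad r=M^{-1/k},\quad t=\frac r{\sqrt M},\quad \rho=\alpha t=M^{-1/2-c_n},\quad \delta=\frac\rho{\sqrt M},\quad \beta=\alpha t^2=\delta r .
\]
They satisfy $\delta\le\rho\le t\le r\le1$ and $\alpha\beta=\rho^2$. We construct a reference operator and two families of perturbations. The first family penalizes outputs with $s<-\rho/2$, and the second penalizes outputs with $s\ge-\rho/2$.

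\emph{Step 1: the reference operator and the hidden witnesses.} Suppose that $\chi(s,w)$ is an attained pointwise minimum of affine functions $as-2\ip\theta w+a'$, each with $a\ge\nm\theta^2$. Then $(s,w,\zeta)\mapsto(\chi(s,w),w,0)$ is monotone. To see this, order two points so that $\Delta s\ge0$, and take the affine function that is active at the second point. Then $\Delta\chi\ge a\Delta s-2\ip\theta{\Delta w}$, and so
\[
\Delta\chi\,\Delta s+\nm{\Delta w}^2\ge\nm{\Delta w-\theta\Delta s}^2\ge0 .
\]
If all the pieces have $a\le2$ and $\nm\theta\le1$, this operator is also $3$-Lipschitz.

Define $\psi(s,w)=\min_{\nm\theta\le1}\{\nm\theta^2s-2\ip\theta w\}$ and, for $\theta\in\R^j$ with $\nm\theta\le1$,
\begin{align*}
F_0(x)&=\big(\psi(s,w)+\min\{\alpha s,\rho\},\ w,\ 0\big),\\
F_\theta'(x)&=\Big(\min\big\{\psi(s,w)+\min\{\alpha s,\rho\},\ \nm\theta^2s-2\ip\theta w\big\},\ w,\ 0\Big).
\end{align*}
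These operators are monotone and $3$-Lipschitz, and they vanish at the origin.

Take a maximal $2\sqrt\alpha$-separated subset of the ball of radius $\frac14$ about $(\frac34,0,\dots,0)\in\R^j$, and let $\Sigma$ be its union with its negative. For large $M$, the set $\Sigma$ is symmetric and $2\sqrt\alpha$-separated, its points have norms in $[\frac12,1]$, and $|\Sigma|\ge8^{-j}M$.

The excess $\nm\theta^2s-2\ip\theta w-\psi(s,w)$ is nonnegative, so $\nm{F'_\theta-F_0}\le\rho$ everywhere. If $F'_\theta(x)\ne F_0(x)$, the excess is less than $\alpha s$, and so $s>0$. By strong convexity in $\theta$, the excess is then at least $s\nm{\theta-\theta_x}^2$, where $\theta_x$ is the minimizer defining $\psi(s,w)$. Hence $\nm{\theta-\theta_x}<\sqrt\alpha$, which holds for at most one $\theta\in\Sigma$. Therefore
\begin{equation}\label{eq:avg1}
\frac1{|\Sigma|}\sum_{\theta\in\Sigma}\nm{F'_\theta(x)-F_0(x)}^2\le\frac{8^j\rho^2}M\qquad\forall x .
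\end{equation}
Since $\psi(1,\theta)=-\nm\theta^2$, we have $F'_\theta(1,\theta,0)=(-\nm\theta^2,\theta,0)$. Using the point $(1,\theta,0)\in X$ in the definition of the gap gives
\begin{equation}\label{eq:gap1}
\Gap(x,F'_\theta,X)\ge-\nm\theta^2s+\ip\theta w .
\end{equation}

\emph{Step 2: the hidden solutions.} Put $\varphi(s)=\frac\alpha2(t-s)_+^2$, so that $\min\{\alpha s,\rho\}=\rho+\varphi'(s)$. Let $\Phi$ be a convex function whose derivative is $0$ on $(-\infty,3\beta]$, is $1$ on $[4\beta,\infty)$, and is affine in between. For $z\in\R^k$ with $\nm z\le1$, define
\[
q_z(x)=\varphi(s)+\delta\sqrt{\nm{\zeta-z}^2+r^2},\qquad
F''_z(x)=\big(\psi(s,w)+\rho,\ w,\ 0\big)+\Phi'(q_z(x))\nabla q_z(x).
\]
The first term of $F''_z$ is monotone and $3$-Lipschitz by Step~1. The second term is the gradient of the convex function $\Phi\circ q_z$. So $F''_z$ is monotone.

Since $\delta r=\beta$,
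\begin{equation}\label{eq:inside}
q_z(x)\le4\beta\quad\Longrightarrow\quad \nm{\zeta-z}<4r\ \text{ and }\ \varphi'(s)^2=2\alpha\varphi(s)\le6\alpha\beta=6\rho^2 .
\end{equation}
On this set, $\nm{\nabla q_z}^2/\beta\le6\alpha+\delta/r\le7$. Also $\nabla q_z$ is $1$-Lipschitz. So the locally Lipschitz map $\Phi'(q_z)\nabla q_z$ has a derivative of norm at most $8$ almost everywhere, and $F''_z$ is $11$-Lipschitz.

We have
\[
F''_z-F_0=\big((\Phi'(q_z)-1)\varphi',\ 0,\ \Phi'(q_z)\nabla_\zeta q_z\big).
\]
By \eqref{eq:inside}, $\nm{F''_z(x)-F_0(x)}^2\le\delta^2+6\rho^2\,\mathbf 1\{\nm{\zeta-z}<4r\}$. Let $Z$ be a maximal $8r$-separated subset of the unit ball of $\R^k$, so that $|Z|\ge8^{-k}M$. For each $x$, the indicator is nonzero for at most one $z\in Z$. Therefore
\begin{equation}\label{eq:avg2}
\frac1{|Z|}\sum_{z\in Z}\nm{F''_z(x)-F_0(x)}^2\le\frac{(1+6\cdot8^k)\rho^2}M\qquad\forall x .
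\end{equation}

At the point $(-\rho,0,z)\in X$ we have $\psi=-\rho$ and $q_z\le2\beta+\beta$. So $F''_z$ vanishes there. This point solves the inner VI, and it follows that $\nm{F''_z}\le44$ on $X$ and
\begin{equation}\label{eq:gap2}
\Gap(x,H,X^*_{F''_z})\ge s+\rho .
\end{equation}

Negative values of the optimality gap could reduce its expectation, so we also bound the feasibility gap. For $\nm\theta=1$ we have $F''_z(1,\theta,z)=(\rho-1,\theta,0)$. Choosing $\theta$ with $\ip\theta w\ge0$ gives
\[
\Gap(x,F''_z,X)\ge-(1-\rho)s-\rho .
\]
Put $\mathcal G_z(x)=\Gap(x,H,X^*_{F''_z})+2\Gap(x,F''_z,X)$, and assume that $\rho\le\frac1{32}$. The feasibility gap is nonnegative on $X$, and $2\ge1/(1-\rho)$. Together with \eqref{eq:gap2}, this gives for $x\in X$
\begin{equation}\label{eq:gap3}
\mathcal G_z(x)\ge\rho-\frac\rho{1-\rho}\ge-2\rho^2,\qquad\text{and}\qquad \mathcal G_z(x)\ge\frac\rho2\ \text{ if }s\ge-\frac\rho2 .
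\end{equation}

\emph{Step 3: conclusion.} By \eqref{eq:kl}, \eqref{eq:avg1} and \eqref{eq:avg2}, the average of $\mathrm{KL}(\Pb_{F_0}\Vert\Pb_F)$ over either family is at most
\[
n8^nK\rho^2/M=n8^nKM^{-2-2c_n}.
\]
Choose $M$ so that this equals $\frac1{32}$. Then $M$ is as large as required once $K\ge K_n$, and
\[
\rho=(32n8^nK)^{-(1+2c_n)/(4+4c_n)}=(32n8^nK)^{-1/p_n}.
\]
By \eqref{eq:kl} and Jensen's inequality, the average total variation distance from $\Pb_{F_0}$ is at most $\frac18$ in each family. Write the output as $\bar x=(\bar s,\bar w,\bar\zeta)$.

Suppose first that $\Pb_{F_0}(\bar s\ge-\rho/2)\ge\frac12$. Then $\Pb_{F''_z}(\bar s\ge-\rho/2)\ge\frac38$ for some $z\in Z$. By \eqref{eq:gap3},
\[
\E_{F''_z}[\mathcal G_z(\bar x)]\ge\frac{3\rho}{16}-2\rho^2\ge\frac\rho8 .
\]
So one of the two expected gaps is at least $\rho/24$.

Otherwise, consider the events $\mathcal A_\theta=\{\bar s<-\rho/2,\ \ip\theta{\bar w}\ge0\}$. Since $\Sigma$ is symmetric, the average of $\Pb_{F_0}(\mathcal A_\theta)$ over $\Sigma$ is at least $\frac14$. Hence $\Pb_{F'_\theta}(\mathcal A_\theta)\ge\frac18$ for some $\theta\in\Sigma$. On $\mathcal A_\theta$, the feasibility gap is at least $\rho/8$ by \eqref{eq:gap1}. Its expectation is therefore at least $\rho/64$.

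In both cases the theorem holds with $b_n=(32n8^n)^{-1/p_n}/64$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{ACF} M.~M. Alves, K.~Chen and E.~H. Fukuda. An inertial iteratively regularized extragradient method for bilevel variational inequality problems. arXiv:2507.16640.
\bibitem{ACFS} P.~Auer, N.~Cesa-Bianchi, Y.~Freund and R.~E. Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM J. Comput.} 32, 2002.
\bibitem{BCCH} R.~I. Bo\c{t}, E.~Chenchene, E.~R. Csetnek and D.~A. Hulett. Fast diagonal methods for hierarchical variational inequalities. arXiv:2612.45819.
\bibitem{BSS} R.~S. Burachik, C.~A. Sagastiz\'abal and B.~F. Svaiter. $\varepsilon$-Enlargements of maximal monotone operators: theory and applications. In \emph{Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods}, Kluwer, 1999.
\bibitem{DESSS} P.~Dvurechensky, A.~Ebner, J.~C. Schnebel, S.~Shtern and M.~Staudigl. Stochastic variance reduced extragradient methods for solving hierarchical variational inequalities. arXiv:2602.13510.
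\bibitem{DMSS} P.~Dvurechensky, M.~Marschner, S.~Shtern and M.~Staudigl. Extragradient methods with complexity guarantees for hierarchical variational inequalities. arXiv:2512.20791.
\bibitem{DSSS} P.~Dvurechensky, J.~C. Schnebel, S.~Shtern and M.~Staudigl. Variance reduced mirror prox for hierarchical variational inequalities. arXiv:2612.33041.
\bibitem{GLS} M.~Gr\"otschel, L.~Lov\'asz and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem{JYE} A.~Jalilzadeh, F.~Yousefian and M.~Ebrahimi. Stochastic approximation for estimating the price of stability in stochastic Nash games. \emph{ACM Trans. Model. Comput. Simul.} 34, 2024.
\bibitem{John} F.~John. Extremum problems with inequalities as subsidiary conditions. In \emph{Studies and Essays Presented to R.~Courant}, Interscience, 1948.
\bibitem{JNT} A.~Juditsky, A.~Nemirovski and C.~Tauvel. Solving variational inequalities with stochastic mirror-prox algorithm. \emph{Stochastic Systems} 1, 2011.
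\bibitem{KY} H.~D. Kaushik and F.~Yousefian. A method with convergence rates for optimization problems with variational inequality constraints. \emph{SIAM J. Optim.} 31, 2021.
\bibitem{KB} M.~Khalafi and D.~Boob. Regularized operator extrapolation method for stochastic bilevel variational inequality problems. arXiv:2505.09778, 2025.
\bibitem{KLL} G.~Kotsalis, G.~Lan and T.~Li. Simple and optimal methods for stochastic variational inequalities, I: operator extrapolation. \emph{SIAM J. Optim.} 32, 2022.
\bibitem{Minty} G.~J. Minty. Monotone (nonlinear) operators in Hilbert space. \emph{Duke Math. J.} 29, 1962.
\bibitem{NOR} A.~Nemirovski, S.~Onn and U.~G. Rothblum. Accuracy certificates for computational problems with convex structure. \emph{Math. Oper. Res.} 35, 2010.
\bibitem{NY} A.~Nemirovski and D.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{SY} S.~Samadi and F.~Yousefian. Improved guarantees for optimal Nash equilibrium seeking and bilevel variational inequalities. \emph{SIAM J. Optim.} 35, 2025.
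\bibitem{SFJ} A.~Soleymani, G.~Farina and P.~Jaillet. Resolvent ellipsoid for Minty set inclusions. arXiv:2611.11691.
\bibitem{Tsy} A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\end{thebibliography}

\end{document}
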